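# Convex relaxations of nearly linear size for rotation estimation on arbitrary graphs: A routing approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that, for least-squares estimation of rotations on a graph, a moment relaxation with three rotations per block can replace the dense semidefinite relaxation at a polylogarithmic loss. Fix the dimension and consider any connected graph with $m$ edges whose weights have bounded ratio. Without looking at the measurements, we sample $O(m\log^6 m)$ triples of vertices. For any fixed measurements, two statements hold with high probability over the sample. First, the value of the resulting relaxation is within a factor $O(\log^4 m)$ of the dense one. Second, the relaxation is exact if there is a stationary point at which the residuals and a spectral parameter $\beta$ are at most $c/\log^2 m$. Exactness of the dense relaxation itself requires $\beta\le1$. Nothing is assumed about treewidth, spectral gap or short cycles, and logarithmic losses are unavoidable for every family of triples. For planar rotations we deduce a factor $O(\log^5m)$ relative to the nonconvex optimum. We also obtain exactness with high probability under Gaussian noise of variance at most $c/((1+\mathcal R)\log^5m)$, where $\mathcal R$ is the largest effective resistance.

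## 1 Introduction

### 1.1 Motivation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph in which every edge $e=(u,v)$ carries a weight $w_e>0$ and a measured rotation $r_e\in\mathcal{SO}(d)$. We consider the problem

$$
\text{minimize}\ \Big\{F(x)\equiv\sum_{e=(u,v)\in\mathcal E}\tfrac{w_e}{2}\|x_v-x_ur_e\|_F^2\ :\ x\in\mathcal{SO}(d)^{\mathcal V}\Big\}. \tag{P}
$$

This is the rotational part of graph-based *simultaneous localization and mapping* (SLAM). Its standard convex relaxation is often exact, but it couples all variables through one semidefinite matrix of order $d|\mathcal V|$.

Kenis, Laude and Patrinos [1] proposed to relax such problems using marginals on vertices and edges only, so that the size is linear in the graph. Their hierarchy converges to the optimum on trees. They also report exactness at low noise for a variant of (P) with unary terms. They set aside higher stages of the Sherali–Adams hierarchy because of their cost.

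This raises the question whether a relaxation built from small marginals, and not much larger than the graph, can do the work of the dense relaxation on every graph. Edge marginals cannot, since for (P) they always give the value zero. We show that marginals on suitably chosen triples can, up to logarithmic factors.

### 1.2 Related work

**Synchronization.** The dense relaxation was developed in [2, 3, 4]. On general graphs, the exactness guarantees of [5, 6] compare the residuals or the noise with the algebraic connectivity. Nearly optimal guarantees on complete graphs are given in [7]. These results use a certificate involving all vertices at once.

**Sparse relaxations.** Chordal decomposition and the running intersection property split such a certificate without loss [8, 9]; see [10] for a recent use in robotics. Some block then has more vertices than the treewidth, which is of order $|\mathcal V|^{1/2}$ for planar grids and $|\mathcal V|$ for expanders.

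Constraints on cycles and triangles are a known way to tighten relaxations without a chordal extension [11, 12]. For discrete labels, the linear program with all cycle constraints has a logarithmic approximation ratio [13]. Sums of small positive semidefinite blocks are studied under the name *factor width* [14], and in general they approximate the semidefinite cone poorly [15]. We know of no earlier result comparing the dense relaxation of (P), on every graph, with nearly linearly many blocks of bounded size.

**Routing and sparsification.** Several of our tools are borrowed.

- Averaging over edge lengths to obtain low congestion is due to Räcke [16].
- Partitions of unity at all scales, and telescoping volume ratios, come from metric extension and embedding [17, 18].
- Our sampling step follows spectral sparsification [19]. Cycles and circulations are used for sparsification in [20, 21], and a variance estimate like the one in Appendix C appears in [21].
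- The example in Appendix A follows the usual high-girth constructions [22].

### 1.3 Summary and contributions

In Section 2 we define the relaxations and the parameter $\beta$ that governs the dense certificate.

In Section 3 we state the main result, Theorem 3.1, and prove its principal ingredient. Every graph has a system of closed walks, with polylogarithmic congestion, which decomposes all circulations of bounded norm. The same walks detect the value of the dense relaxation for all measurements.

In Section 4 we sample from this system and prove Theorem 3.1. Exactness requires an identity of quadratic forms, so the sampling error has to be removed completely. We do this by routing the error again.

In Section 5 we specialize to planar rotations. Appendix A shows that logarithmic losses are necessary.

### 1.4 Notation

The underlying undirected graph is simple and connected, with $n=|\mathcal V|\ge3$, and $d\ge2$. We scale the weights so that $w_e\ge1$ and put

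$$W=\sum_e w_e,\qquad \Lambda=\log(dW).$$

For weights of bounded ratio we can take $W=O(|\mathcal E|)$. Note that $n\le2W$ and $\log n\le\Lambda$.

For $e=(u,v)$ we write $r_{uv}=r_e$ and $r_{vu}=r_e^\top$. The operator norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For scalar or vector-valued $f$ let $D(f)=\sum_{e=(u,v)}w_e|f_u-f_v|^2$. We denote the matrix of this form by $L$ and its pseudoinverse by $L^+$. A *triple* is a set of at most three vertices. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Local marginal polytope relaxations and duality

### 2.1 Local vs. dense relaxation

Let $\mathcal T$ be a family of triples such that every edge lies in one of them. The relaxation (R-$\mathcal T$) minimizes the sum of the expected edge costs over probability measures $\mu_\tau$ on $\mathcal{SO}(d)^\tau$, $\tau\in\mathcal T$, whose marginals agree on intersections.

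Keeping only the moments $X_{uv}=\mathbb E\,x_u^\top x_v$ gives a semidefinite program with blocks of order at most $3d$:

$$
\min\Big\{\mathcal F(X):=\sum_{e=(u,v)}w_e\big(d-\langle r_e,X_{uv}\rangle\big):\ X_{uu}=I,\ (X_{uv})_{u,v\in\tau}\succeq0\ \ \forall\tau\in\mathcal T\Big\}. \tag{S-$\mathcal T$}
$$

The dense relaxation (SDP) instead imposes $(X_{uv})_{u,v\in\mathcal V}\succeq0$. Equivalently, it replaces each $x_u$ in (P) by a matrix $\Psi_u$ with $d$ orthonormal columns. The optimal values satisfy

$$(\text{S-}\mathcal T)\le(\text{R-}\mathcal T)\le(\text P),\qquad(\text{S-}\mathcal T)\le(\text{SDP})\le(\text P).$$

We set $\delta_e(X)^2=2d-2\langle r_e,X_{uv}\rangle$, so that $\mathcal F=\frac12\sum_ew_e\delta_e^2$.

**Remark 2.1** (edge marginals). For $\mathcal T=\mathcal E$, (R-$\mathcal T$) is the optimal transport relaxation of [1]. Its value is zero: take $x_u$ Haar distributed and $x_v=x_ur_e$ on each edge. Fixing the rotation at one vertex $o$ raises the value to at most $d\sum_{e\ni o}w_e$.

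### 2.2 Duality

**Definition 2.2** (circulation). A circulation is a family of skew-symmetric $d\times d$ matrices $J_{uv}=-J_{vu}$, zero unless $u$ and $v$ are adjacent, with $\sum_vJ_{uv}=0$ for all $u$. We write $J_e=J_{uv}$ for $e=(u,v)$. For $f,g\in\mathbb R^{\mathcal V}$ and $\zeta\in(\mathbb R^d)^{\mathcal V}$ let

$$B_J(f,g)=\sum_{u,v}f_ug_vJ_{uv},\qquad A_J(\zeta)=\sum_{e=(u,v)}\zeta_u^\top J_e\zeta_v .$$

The map $B_J$ is antisymmetric and vanishes if one argument is constant. We define

$$\beta(J)=\sup_{f,g\text{ nonconstant}}\frac{\|B_J(f,g)\|}{\sqrt{D(f)D(g)}},\qquad \|J\|_*=\max\Big\{\beta(J),\ \max_e\frac{\|J_e\|}{w_e}\Big\}.$$

For $x^*\in\mathcal{SO}(d)^{\mathcal V}$ define the residuals $R_e=x_u^*r_ex_v^{*\top}$. Split $w_eR_e=P_e+J_e$ into its symmetric and skew-symmetric parts, and put

$$q(\zeta)=\tfrac12\sum_{e=(u,v)}(\zeta_u-\zeta_v)^\top P_e(\zeta_u-\zeta_v)-A_J(\zeta).$$

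For a quadratic form $q$ with symmetric block matrix $Q$, write $q[Z]=\sum_{u,v}\langle Q_{uv},Z_{uv}\rangle$. Let $X$ be feasible and $Z_{uv}=x_u^*X_{uv}x_v^{*\top}$. Since $Z_{uu}=I$,

$$\mathcal F(X)-F(x^*)=\sum_{e=(u,v)}\langle P_e+J_e,\,I-Z_{uv}\rangle=q[Z]. \tag{2.1}$$

Varying one rotation in (2.1) shows that $x^*$ is stationary for (P) if and only if $J$ is a circulation.

**Lemma 2.3.** *If $q\ge0$, then $(\mathrm{SDP})=F(x^*)$. Conversely, if $(\mathrm{SDP})=F(x^*)$, then $J$ is a circulation and $\beta(J)\le1$.*

*Proof.* The first claim follows from (2.1). In the second, $x^*$ is optimal and hence stationary, so $Q$ annihilates constant vectors. For small $t$ let $\Psi_ux_u^{*\top}$ be the matrix $(I-t^2\zeta_u\zeta_u^\top)^{1/2}$ with the row $t\zeta_u^\top$ appended. Then (2.1) equals $t^2q(\zeta)+O(t^4)$, so $q\ge0$. As $P_e\preceq w_eI$, we get $A_J\le D/2$.

Take $\zeta_u=f_ua+g_ub$ with $a,b$ orthonormal. This gives $a^\top B_J(f,g)b\le\frac12(D(f)+D(g))$. The norm of a skew-symmetric matrix is attained at an orthonormal pair, and rescaling $f$ and $g$ finishes the proof. ∎

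Let $\mathcal K(\mathcal T)$ be the cone of sums of positive semidefinite quadratic forms, each depending only on $(\zeta_u)_{u\in\tau}$ for one $\tau\in\mathcal T$. If $X$ is feasible for (S-$\mathcal T$), every form in $\mathcal K(\mathcal T)$ is nonnegative on $Z$. Thus $q\in\mathcal K(\mathcal T)$ certifies exactness of the local relaxation.

## 3 Routing along closed walks

### 3.1 Main result

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Given only $\mathcal G$, $w$ and $d$, one can sample a family $\mathcal T$ of at most $CW\Lambda^6$ triples, using a number of real operations polynomial in $W$ and $\Lambda$. For every fixed choice of measurements, both statements below hold with probability at least $1-n^{-2}$.*

*(i) $(\mathrm S\text-\mathcal T)\le(\mathrm{SDP})\le C\Lambda^4\,(\mathrm S\text-\mathcal T)$.*

*(ii) Suppose that (P) has a stationary point $x^*$ with*

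$$\max_e\|R_e-I\|\le c\Lambda^{-2}\qquad\text{and}\qquad\beta(J)\le c\Lambda^{-2}.\tag{3.1}$$

*Then every feasible point $X$ of $(\mathrm S\text-\mathcal T)$ satisfies*

$$\mathcal F(X)\ge F(x^*)+\tfrac18\sum_{e=(u,v)}w_e\|X_{uv}-x_u^{*\top}x_v^*\|_F^2 .$$

*In particular $(\mathrm S\text-\mathcal T)=(\mathrm R\text-\mathcal T)=(\mathrm P)$. Up to a common rotation, $x^*$ is the unique minimizer of (P), and it can be read off from any optimal $X$.*

By Lemma 2.3, the second condition in (3.1) is the necessary condition for the dense relaxation with a margin of order $\Lambda^2$. The proof of the theorem is completed in Section 4.

### 3.2 Certificates on a single loop

**Definition 3.2** (loop). A loop $\gamma$ is a closed walk $v_0,\dots,v_k=v_0$ in the underlying undirected graph, with $k=k_\gamma\ge2$, that uses each edge at most three times. It comes with numbers $\rho_1,\dots,\rho_k\ge1/k$ whose sum is $2$. We associate with it:

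- its *fan*, the family of triples $\{v_0,v_{i-1},v_i\}$;
- its *load* $s_\gamma(e)$, the sum of $1/\rho_i$ over the steps along $e$;
- the form $D_\gamma(\zeta)=\sum_{e=(u,v)}s_\gamma(e)|\zeta_u-\zeta_v|^2$;
- the number $\chi_\gamma(u,v)$ of steps $u\to v$ minus the number of steps $v\to u$;
- its *defect* $\eta(\gamma)=\|r_{v_0v_1}\cdots r_{v_{k-1}v_k}-I\|_F$.

For skew-symmetric $H$, the family $H\chi_\gamma$ is a circulation. From $1/k\le\rho_i\le2$ and the Cauchy–Schwarz inequality,

$$|\chi_\gamma(e)|\le2s_\gamma(e),\qquad s_\gamma(e)\le3k_\gamma,\qquad\sum_es_\gamma(e)\ge\tfrac12k_\gamma^2.\tag{3.2}$$

Part (i) of the next lemma is a local form of Opial's inequality [23].

**Lemma 3.3.** *Let $\mathcal T$ contain the fan of $\gamma$.*

*(i) For every skew-symmetric $H$ we have $\|H\|D_\gamma-A_{H\chi_\gamma}\in\mathcal K(\mathcal T)$.*

*(ii) For every $X$ feasible for $(\mathrm S\text-\mathcal T)$ we have $\eta(\gamma)^2\le2\sum_es_\gamma(e)\delta_e(X)^2$.*

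*Proof.* (i) We may assume $\|H\|=1$. Put $y_i=\zeta_{v_i}-\zeta_{v_0}$, so that $y_0=y_k=0$ and $A_{H\chi_\gamma}(\zeta)=\sum_iy_{i-1}^\top H(y_i-y_{i-1})$. Let $t_i=\rho_1+\dots+\rho_i$ and $p_i=1/t_i-\frac12\ge0$, with $p_0=0$. Then $D_\gamma-A_{H\chi_\gamma}=\sum_iq_i$, where

$$q_i=\frac{|y_i-y_{i-1}|^2}{\rho_i}-y_{i-1}^\top H(y_i-y_{i-1})+p_{i-1}|y_{i-1}|^2-p_i|y_i|^2 .$$

Each $q_i$ depends on one triple of the fan, and $q_1=\frac12|y_1|^2$. For $i\ge2$ put $a=|y_{i-1}|$ and $b=|y_i-y_{i-1}|$. By the Cauchy–Schwarz inequality,

$$q_i\ge\Big(\frac{b^2}{\rho_i}+\frac{a^2}{t_{i-1}}-\frac{(a+b)^2}{t_i}\Big)+\frac{(a+b)^2-a^2}2-ab\ge0 .$$

(ii) For a rotation $U$ put $\delta(a,b;U)^2=2d-2\langle U,X_{ab}\rangle$. On any one triple we may factor $X_{ab}=\Psi_a^\top\Psi_b$, and then $\delta(a,b;U)=\|\Psi_b-\Psi_aU\|_F$. Hence, if $e_i$ is the edge of step $i$,

$$\delta(v_0,v_i;Ur_{v_{i-1}v_i})\le\delta(v_0,v_{i-1};U)+\delta_{e_i}.$$

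Since $\delta(v_0,v_0;U)=\|U-I\|_F$, induction gives $\eta(\gamma)\le\sum_i\delta_{e_i}$. Apply the Cauchy–Schwarz inequality with weights $\rho_i$. ∎

### 3.3 Routings for fixed edge lengths

**Definition 3.4** (routing). A routing is a finite list of loops with $k_\gamma\le3n$, together with capacities $\kappa_\gamma>0$, such that:

(a) every circulation can be written as $J=\sum_\gamma H_\gamma\chi_\gamma$ with $H_\gamma$ skew-symmetric and $\|H_\gamma\|\le\kappa_\gamma\|J\|_*$;

(b) for all measurements, $(\mathrm{SDP})\le\Lambda^2\sum_\gamma\kappa_\gamma\eta(\gamma)^2$.

Its load on $e$ is $s(e)=\sum_\gamma\kappa_\gamma s_\gamma(e)$.

A convex combination of routings is a routing: concatenate the lists and scale the capacities. We first control the load on average.

**Theorem 3.5.** *For all edge lengths $\ell_e\in[W^{-1/2},2]$ there is a routing with $\sum_es(e)\ell_e^2\le C\Lambda^2\sum_ew_e\ell_e^2$.*

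We describe the construction and then verify it in three lemmas.

Let $\operatorname{dist}$ be the shortest-path metric of $\ell$. Choose a shortest path for each pair of vertices, the same one in both directions. Put $\lambda_j=2^jW^{-1/2}$, and let $T\le C\Lambda$ be the least integer with $\lambda_T\ge2n$. For each vertex $u$ define probability vectors $\psi^j(u)=(\psi^j_a(u))_{a\in\mathcal V}$ by

$$\psi^0_a(u)=\mathbf 1_{a=u},\qquad\psi_a^j(u)=\frac{e^{-\operatorname{dist}(a,u)/\lambda_j}}{Z_j(u)}\quad(0<j<T),\qquad\psi_a^T(u)=\frac1n,$$

where $Z_j(u)=\sum_ae^{-\operatorname{dist}(a,u)/\lambda_j}$. For $j\ge1$ and $e=(u,v)$,

$$|\log\psi_a^j(u)-\log\psi^j_a(v)|\le2\ell_e/\lambda_j.\tag{3.3}$$

For $0\le j<T$ and $e=(u,v)$ let

$$\varepsilon_{e,j}=\min\{1,\ell_e/\lambda_j\},\qquad\nu_{e,j}=\tfrac14\big(\psi^j(u)+\psi^j(v)+\psi^{j+1}(u)+\psi^{j+1}(v)\big).$$

There are two kinds of loops. The loop $\gamma_e$ traverses $e$ and returns along the chosen path. For $a,b,c$ not all equal, $\gamma_{abc}$ follows the chosen paths $a\to b\to c\to a$. With a large absolute constant $C_1$, their capacities are

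$$\kappa_{\gamma_e}=C_1w_e,\qquad\kappa_{\gamma_{abc}}=C_1\sum_{e}\sum_{j<T}w_e\,\varepsilon_{e,j}^2\,\nu_{e,j}(a)\nu_{e,j}(b)\nu_{e,j}(c).\tag{3.4}$$

On a loop with $k$ steps and total length $\ell(\gamma)$ we set $\rho_i=\ell_{e_i}/\ell(\gamma)+1/k$.

The first lemma bounds $B_J(f,g)$ by a quantity that is concentrated where $f$ and $g$ overlap.

**Lemma 3.6.** *Let $f,g>0$, and suppose that $\log f$ and $\log g$ change by at most $4\ell_e/\lambda_j$ along each edge $e$. Then*

$$\|B_J(f,g)\|\le C\|J\|_*\sum_{e=(u,v)}w_e\,\varepsilon_{e,j}^2\,(f_u+f_v)(g_u+g_v).$$

*For $j=0$ this holds for all $f,g\ge0$.*

*Proof.* We have $B_J(f,g)=\sum_e(f_ug_v-f_vg_u)J_e$. Since $\varepsilon_{e,0}=1$, the last claim is immediate.

For the first, put $\theta=\log(g/f)$ and $z=\sqrt{fg}\,e^{\mathrm i\theta}$. On an edge let $t=\theta_v-\theta_u$ and $\mu=|z_uz_v|$. Then

$$f_ug_v-f_vg_u=2\mu\sinh(t/2),\qquad\operatorname{Im}(\bar z_uz_v)=\mu\sin t .$$

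Comparing $B_J(f,g)$ with $B_J(\operatorname{Re}z,\operatorname{Im}z)$, and bounding the latter by means of $\beta(J)$, gives

$$\|B_J(f,g)\|\le\|J\|_*\sum_ew_e\Big(\mu\,|2\sinh(t/2)-\sin t|+\tfrac12|z_u-z_v|^2\Big).$$

The bracket is always at most $3(f_u+f_v)(g_u+g_v)$. If $\ell_e\le\lambda_j$, then $|t|\le8\varepsilon_{e,j}$ and $|z_v/z_u-1|\le C\varepsilon_{e,j}$. Taylor's formula then bounds the bracket by $C\varepsilon_{e,j}^2(f_u+f_v)(g_u+g_v)$. ∎

**Lemma 3.7.** *For large $C_1$, the capacities (3.4) have property (a).*

*Proof.* Let $[a,b]=-[b,a]$ be the signed step count of the chosen path from $a$ to $b$, so that $\chi_{\gamma_{abc}}=[a,b]+[b,c]+[c,a]$. Define

$$J^{i,j}=\tfrac12\sum_{a,b}B_J(\psi_a^i,\psi_b^j)\,[a,b].$$

Then $J^{i,j}=J^{j,i}$, $J^{T,T}=0$ and $J-J^{0,0}=\sum_eJ_e\chi_{\gamma_e}$. Since $\sum_a\psi^i_a=1$ and $B_J(1,\cdot)=0$,

$$\tfrac12\sum_{a,b,c}B_J(\psi^i_a,\psi^j_b\psi_c^{j+1})\,\big([a,b]+[b,c]+[c,a]\big)=J^{i,j}-J^{i,j+1}.$$

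The sum of these identities for $i=j$ and $i=j+1$ has right-hand side $J^{j,j}-J^{j+1,j+1}$. Summing over $j<T$ therefore writes $J$ as $\sum_\gamma H_\gamma\chi_\gamma$, with $H_{\gamma_e}=J_e$ and

$$H_{\gamma_{abc}}=\tfrac12\sum_{j<T}\ \sum_{i\in\{j,j+1\}}B_J(\psi^i_a,\psi^j_b\psi_c^{j+1}).$$

By (3.3), Lemma 3.6 applies to each term. There $f_u+f_v\le4\nu_{e,j}(a)$ and $g_u+g_v\le16\nu_{e,j}(b)\nu_{e,j}(c)$, which gives the required bound. ∎

**Lemma 3.8.** *For large $C_1$, the capacities (3.4) have property (b).*

*Proof.* Let $U_{ab}$ be the product of the measurements along the chosen path from $a$ to $b$. Put $\eta(a,b,c)=\|U_{ab}U_{bc}-U_{ac}\|_F$. This is symmetric in its arguments and equals $\eta(\gamma_{abc})$.

*A feasible point.* For a vertex $u$ draw independent $b_j\sim\psi^j(u)$, $0\le j\le T$, and let $Y=U_{b_Tb_{T-1}}\cdots U_{b_1b_0}$. For $1\le j\le T$ let $\pi_j^u$ be the law of $(b_j,\dots,b_T)$, and put

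$$M_j^u=\mathbb E[Y\mid b_j,\dots,b_T],\qquad M^u_{T+1}=0,\qquad N_j^u=M_j^u-M_{j+1}^u .$$

Let $\Psi_u$ be the vertical stack of the matrices $\sqrt{\pi_j^u(b)}\,N_j^u(b)$ over all levels $j$ and tuples $b$. Martingale differences are orthogonal, so $\Psi_u^\top\Psi_u=\mathbb E\,Y^\top Y=I$. Hence $\Psi$ is feasible for (SDP).

*Its cost.* Fix $e=(u,v)$ and drop the index $e$. Let $h_j^2$ be the mean of $\eta^2$ under $\nu_j^{\otimes3}$, and let $S=\sum_{j<T}\varepsilon_jh_j$. If three independent points each follow one of the four laws in $\nu_j$, their $\eta$ has $L^2$ norm at most $8h_j$.

For $0<j<T$, replacing $b_j$ by an independent copy $b_j'$ changes $Y$ by at most $\eta(b_{j-1},b_j,b_j')+\eta(b_j,b_j',b_{j+1})$. By Jensen's inequality,

$$\|N_j^u\|_{L^2(\pi^u_j)},\ \|N_j^v\|_{L^2(\pi^v_j)}\le8(h_{j-1}+h_j).\tag{3.5}$$

Let $j_0\ge1$ be minimal with $\lambda_{j_0}\ge\ell_e$. Then $j_0<T$, and $\varepsilon_j=1$ for $j<j_0$. For $j\ge j_0$ put $\Delta_j=M_j^v-M_j^uU_{uv}$, with norm taken in $L^2(\pi_j^u)$.

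To bound $\Delta_{j_0}$, draw independent $a_i\sim\psi^i(u)$ and $b_i\sim\psi^i(v)$ for $i<j_0$, and let $a_{j_0}=b_{j_0}\sim\psi^{j_0}(u)$. We have

$$\|U_{a_{i+1}a_i}U_{a_ib_i}-U_{a_{i+1}b_{i+1}}U_{b_{i+1}b_i}\|_F\le\eta(a_{i+1},a_i,b_i)+\eta(a_{i+1},b_{i+1},b_i),$$

and the last term vanishes for $i=j_0-1$. Telescoping over $i$ and averaging gives $\|\Delta_{j_0}\|\le16\sum_{i<j_0}h_i\le16S$.

For $j_0\le j<T$, (3.3) gives $|\log(\pi_j^v/\pi_j^u)|\le4\varepsilon_j$. Moreover,

$$\Delta_{j+1}=\sum_a\psi_a^j(u)\,\Delta_j(a,\cdot)+\sum_a\big(\psi_a^j(v)-\psi_a^j(u)\big)N_j^v(a,\cdot),$$

because $M^v_{j+1}$ does not depend on $a$. By (3.3) and (3.5), $\|\Delta_{j+1}\|\le\|\Delta_j\|+C\varepsilon_j(h_{j-1}+h_j)$. As $\varepsilon_j$ is nonincreasing, $\|\Delta_j\|\le CS$ for all $j\ge j_0$.

Now consider level $j$ of $\Psi_v-\Psi_uU_{uv}$. For $j<j_0$ its norm is at most $CS$ by (3.5). For $j\ge j_0$ it equals

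$$\big(\sqrt{\pi^v_j}-\sqrt{\pi_j^u}\big)N_j^v+\sqrt{\pi_j^u}\,(\Delta_j-\Delta_{j+1}),$$

where the first term vanishes for $j=T$. Its norm is again at most $CS$. Since $\|U_{uv}-r_e\|_F=\eta(\gamma_e)$,

$$\|\Psi_v-\Psi_ur_e\|_F^2\le2\eta(\gamma_e)^2+CTS^2\le2\eta(\gamma_e)^2+C\Lambda^2\sum_{j<T}\varepsilon_j^2h_j^2 .$$

Multiply by $w_e/2$, sum over $e$ and compare with (3.4). ∎

*Proof of Theorem 3.5.* By Lemmas 3.7 and 3.8 we have a routing. Since $1/\rho_i\le\ell(\gamma)/\ell_{e_i}$, each loop satisfies $\sum_es_\gamma(e)\ell_e^2\le\ell(\gamma)^2$. It remains to bound $\sum_\gamma\kappa_\gamma\ell(\gamma)^2$. The loops $\gamma_e$ contribute at most $4C_1\sum_ew_e\ell_e^2$.

Put $m_j(u)=\lambda_j^{-2}\sum_a\psi_a^j(u)\operatorname{dist}(a,u)^2$, so that $m_0=0$ and $m_T\le1$. For $0<j<T$ and $a\sim\psi^j(u)$,

$$\mathbb E\,e^{\operatorname{dist}(a,u)/(2\lambda_j)}=Z_{j+1}(u)/Z_j(u)=:e^{\vartheta_j}.$$

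By Markov's inequality, $\operatorname{dist}(a,u)/\lambda_j$ exceeds $2\vartheta_j+t$ with probability at most $e^{-t/2}$. Hence $m_j(u)\le C(1+\vartheta_j^2)$. The numbers $\vartheta_j$ are nonnegative, and their sum is at most $\log n$ because $1\le Z_j\le n$. Thus $\sum_jm_j(u)\le C\Lambda^2$.

For $a,b,c$ drawn independently from $\nu_{e,j}$, the triangle inequality gives

$$\varepsilon_{e,j}^2\,\mathbb E\,\ell(\gamma_{abc})^2\le C\ell_e^2\big(1+m_j(u)+m_j(v)+m_{j+1}(u)+m_{j+1}(v)\big).$$

Multiply by $C_1w_e$ and sum over $j$ and $e$. ∎

### 3.4 Averaging over edge lengths

**Theorem 3.9.** *There is a routing with $s(e)\le Kw_e$ for all $e$, where $K=C\Lambda^2\ge1$. It can be computed with a number of real operations polynomial in $W$.*

*Proof.* Given a probability vector $p$ on $\mathcal E$, apply Theorem 3.5 with $\ell_e^2=p_e/w_e+1/W$. Since $\sum_ew_e\ell_e^2=2$, we get $\sum_es(e)\ell_e^2\le K_0:=C\Lambda^2$. The numbers $y_e=s(e)/(K_0Ww_e)$ then satisfy $0\le y_e\le1$ and $\sum_ep_ey_e\le1/W$.

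We use multiplicative weights. For $t=1,\dots,n_1:=\lceil W\log|\mathcal E|\rceil$, obtain $y^t$ from the vector $p_e\propto\exp(\sum_{i<t}y_e^i)$. Because $e^y\le1+2y$ on $[0,1]$, the sum $\sum_e\exp(\sum_{i\le t}y_e^i)$ grows by a factor of at most $1+2/W$ per step. Therefore

$$\sum_{t\le n_1}y_e^t\le\log|\mathcal E|+2n_1/W\le3n_1/W\qquad\text{for every }e.$$

The average of the $n_1$ routings has load at most $3K_0w_e$. ∎

## 4 Semidefinite program of nearly linear size

### 4.1 Sampling the triples

Fix the routing of Theorem 3.9 and a vertex $o$. With a large absolute constant $C_2$, put

$$\Theta=C_2\Lambda^3,\qquad p_\gamma=\min\{1,\Theta\kappa_\gamma k_\gamma\},\qquad n_0=\lceil\log_2(3nW)\rceil .$$

In each of $n_0$ independent rounds, select every loop $\gamma$ independently with probability $p_\gamma$. Let $\mathcal T$ consist of the fans of the selected loops and the triples $\{o,u,v\}$ for $(u,v)\in\mathcal E$.

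By (3.2), $\sum_\gamma\kappa_\gamma k_\gamma^2\le2KW$. The expected total number of steps of the selected loops is thus at most $\mu_0=2n_0\Theta KW=O(W\Lambda^6)$. As $k_\gamma\le3n$, Chernoff's bound shows that this number exceeds $2\mu_0$ with probability at most $e^{-\mu_0/(9n)}$. In that event we discard the selected loops and count the sample as a failure. This proves the size bound in Theorem 3.1.

Within one round, write $\omega_\gamma=1/p_\gamma$ if $\gamma$ is selected and $\omega_\gamma=0$ otherwise.

**Lemma 4.1.** *Let $A_\gamma,N_\gamma$ be fixed Hermitian matrices of order $N$ with $-N_\gamma\preceq A_\gamma\preceq N_\gamma$, $\|N_\gamma\|\le6\kappa_\gamma k_\gamma$ and $\sum_\gamma N_\gamma\preceq2KI$. Then*

$$\mathbb P\Big(\Big\|\sum_\gamma(1-\omega_\gamma)A_\gamma\Big\|\ge\tfrac12\Big)\le2Ne^{-\Theta/(104K)}.$$

*Proof.* We use the matrix Bernstein inequality [24, Theorem 1.4]. Independent centered Hermitian matrices $Y_\gamma$ with $\|Y_\gamma\|\le b$ and $\|\sum\mathbb EY_\gamma^2\|\le v$ satisfy

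$$\mathbb P\big(\|\textstyle\sum Y_\gamma\|\ge t\big)\le2N\exp\big(-\tfrac{t^2/2}{v+bt/3}\big).$$

Terms with $p_\gamma=1$ vanish, and for the others we may take $b=6/\Theta$. Writing $A_\gamma=N_\gamma^{1/2}VN_\gamma^{1/2}$ with $\|V\|\le1$ shows that $A_\gamma^2\preceq\|N_\gamma\|N_\gamma$. Since $\mathbb E(1-\omega_\gamma)^2\le1/p_\gamma$, we may take $v=12K/\Theta$. ∎

Applying the lemma to the scalars $A_\gamma=N_\gamma=2\kappa_\gamma s_\gamma(e)/w_e$ shows that, with high probability, every round satisfies

$$\sum_\gamma\omega_\gamma\kappa_\gamma s_\gamma(e)\le2Kw_e\qquad\text{for all }e.\tag{4.1}$$

In this section "with high probability" means that the failure probability is at most $n^{-2}/4$ when $C_2$ is large enough.

### 4.2 Exact decomposition of the certificate

**Theorem 4.2.** *For every fixed circulation $J$, with probability at least $1-\frac34n^{-2}$, no loop is discarded, (4.1) holds in every round, and*

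$$5K\|J\|_*D-A_J\in\mathcal K(\mathcal T).$$

*Proof.* Put $J^{(0)}=J$. In round $t$, use property (a) to write $J^{(t-1)}=\sum_\gamma H^t_\gamma\chi_\gamma$. The coefficients depend on earlier rounds only. Define the circulation

$$J^{(t)}=\sum_\gamma(1-\omega_\gamma^t)H_\gamma^t\chi_\gamma .$$

We claim that with high probability $\|J^{(t)}\|_*\le\frac12\|J^{(t-1)}\|_*$ for all $t$. Condition on the earlier rounds. The claim is trivial if $J^{(t-1)}=0$, so normalize $\|J^{(t-1)}\|_*=1$.

Let $\mathbf H_\gamma$ be the symmetric block matrix $(H^t_\gamma\chi_\gamma(u,v))_{u,v}$. It annihilates constant vectors, and its quadratic form is $2A_{H^t_\gamma\chi_\gamma}$. Let $L_\gamma$ be the matrix of $D_\gamma$. Lemma 3.3(i) gives $\pm\mathbf H_\gamma\preceq2\kappa_\gamma L_\gamma$. We also have $L_\gamma\preceq3k_\gamma L$ and $\sum_\gamma\kappa_\gamma L_\gamma\preceq KL$. So Lemma 4.1 applies to

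$$A_\gamma=(L^+)^{1/2}\mathbf H_\gamma(L^+)^{1/2},\qquad N_\gamma=2\kappa_\gamma(L^+)^{1/2}L_\gamma(L^+)^{1/2},$$

and yields $\beta(J^{(t)})\le\frac12$. By (3.2), it also applies to $A_\gamma=\mathrm iH^t_\gamma\chi_\gamma(e)/w_e$ and $N_\gamma=2\kappa_\gamma s_\gamma(e)I/w_e$. This yields $\|J_e^{(t)}\|\le w_e/2$. A union bound over edges and rounds proves the claim.

We now have the exact identity

$$J=\sum_{t\le n_0}\sum_\gamma\omega_\gamma^tH_\gamma^t\chi_\gamma+J^{(n_0)} .$$

Apply Lemma 3.3(i) to each term of the double sum. By (4.1) and the claim, the forms $\omega^t_\gamma\|H^t_\gamma\|D_\gamma$ put total weight at most $4K\|J\|_*w_e$ on each edge $e$.

For the remainder, fix a spanning tree. For $e=(u,v)$ let $\gamma'_e$ go from $o$ to $u$ in the tree, traverse $e$, and return to $o$ in the tree, with all $\rho_i$ equal. Its fan lies in $\mathcal T$, and its load on any edge is at most $3n$. Since $J^{(n_0)}$ is a circulation, the tree paths cancel and $J^{(n_0)}=\sum_eJ_e^{(n_0)}\chi_{\gamma'_e}$. Lemma 3.3(i) applied to these terms puts weight at most $3nW2^{-n_0}\|J\|_*\le\|J\|_*$ on each edge.

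The total weight used on $e$ is at most $5K\|J\|_*w_e$. Any unused weight gives a nonnegative multiple of $|\zeta_u-\zeta_v|^2$, which lies in $\mathcal K(\mathcal T)$. ∎

### 4.3 Proof of Theorem 3.1

(ii) Fix $x^*$ as in (3.1), and apply Theorem 4.2 to its circulation. For small $c$ we have $P_e\succeq\frac12w_eI$ and $5K\|J\|_*\le\frac18$. Hence $q-\frac18D\in\mathcal K(\mathcal T)$. By (2.1),

$$\mathcal F(X)-F(x^*)\ge\tfrac18\sum_{e=(u,v)}w_e\operatorname{tr}(2I-Z_{uv}-Z_{uv}^\top)\ge\tfrac18\sum_{e=(u,v)}w_e\|I-Z_{uv}\|_F^2,$$

where we used $\|Z_{uv}\|\le1$. This is the stated inequality. The remaining claims follow because the graph is connected.

(i) If no such $x^*$ exists, apply Theorem 4.2 with $J=0$. In either case we have (4.1). Let $S=(\mathrm{SDP})$, which we may assume positive. By property (b),

$$\mu:=\sum_\gamma\kappa_\gamma\eta(\gamma)^2\ge S/\Lambda^2 .$$

Lemma 3.3(ii) at the dense optimum, together with (3.2), gives $\eta(\gamma)^2\le12k_\gamma S$. So in the first round each nonconstant term of $\tilde\mu=\sum_\gamma\omega_\gamma\kappa_\gamma\eta(\gamma)^2$ lies in $[0,12S/\Theta]$. By Chernoff's bound,

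$$\mathbb P(\tilde\mu<\mu/2)\le e^{-\mu\Theta/(96S)}\le e^{-C_2\Lambda/96}\le n^{-2}/4 .$$

For any $X$ feasible for (S-$\mathcal T$), Lemma 3.3(ii) and (4.1) give $\tilde\mu\le4K\sum_ew_e\delta_e(X)^2=8K\mathcal F(X)$. Hence $S\le16K\Lambda^2\,(\text{S-}\mathcal T)$. The failure probabilities add up to at most $n^{-2}$. ∎

## 5 Planar rotations

In this section $d=2$, as in the SLAM experiments of [1], and $\mathcal T$ is the family of Theorem 3.1. The first corollary bounds the true duality gap without any assumption on the noise.

**Corollary 5.1.** *For every fixed choice of measurements, with probability at least $1-n^{-2}$,*

$$(\mathrm S\text-\mathcal T)\le(\mathrm P)\le C\Lambda^5\,(\mathrm S\text-\mathcal T).$$

The proof is a standard Gaussian rounding argument, given in Appendix B.

The second corollary verifies (3.1) for random noise. Let $\mathcal R$ be the largest effective resistance between two vertices when the edges have conductances $w_e$.

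**Corollary 5.2.** *Fix $x^\circ\in\mathcal{SO}(2)^{\mathcal V}$. Let $r_e$ be $x_u^{\circ\top}x_v^\circ$ rotated by an angle $a_e\sim\mathcal N(0,\sigma^2/w_e)$, independently of the other edges and of $\mathcal T$. There is an absolute constant $c'>0$ such that, if*

$$\sigma^2(1+\mathcal R)\Lambda^5\le c',$$

*then with probability at least $1-2n^{-2}$ the conclusion of Theorem 3.1(ii) holds. In particular $(\mathrm S\text-\mathcal T)=(\mathrm P)$.*

The proof is given in Appendix C.

**Example 5.3** (square grid). On the square grid with unit weights, $\mathcal R=O(\log n)$. The relaxation is therefore exact with high probability for $\sigma$ up to a constant times $(\log n)^{-3}$.

For comparison, the grid has a number of order $n$ of edge-disjoint faces. Their squared defects are independent and of order $\sigma^2$ for $\sigma\le1$. By Lemma 3.3(ii), (P) is then at least of order $n\sigma^2$ with high probability. By Remark 2.1, the edge relaxation with one fixed vertex fails at every polynomial degree once $\sigma\gg n^{-1/2}$.

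**Remark 5.4** (unary terms). Fixing the positions in a planar pose graph, as in [1], produces unary terms that are affine in $x_u$. Up to a constant, each nonconstant one is the cost of an edge to one additional vertex. Theorem 3.1 applies to the enlarged graph, with these weights included in $W$.

## 6 Conclusion

We have shown that, for rotation estimation with comparable weights, nearly linearly many marginals on triples reproduce the value of the dense relaxation up to a polylogarithmic factor. Under the margin condition (3.1) they are also exact. The triples depend only on the weighted graph and the dimension.

The guarantees hold for each instance with high probability, not for all instances simultaneously. The size grows with the ratio of the weights, and our construction takes polynomial rather than nearly linear time. Joint estimation of rotations and translations is not covered. By Appendix A, the optimal exponents of $\Lambda$ in Theorem 3.1(i) and (ii) lie in $[2,4]$ and $[1,2]$, respectively.

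## A A counterexample to constant losses

**Example A.1.** By [25] there are arbitrarily large $6$-regular graphs with girth $g=\Omega(\log n)$ and Laplacian spectral gap at least $6-2\sqrt5>\frac32$. Orient such a graph along an Euler tour. Take $d=2$ and unit weights, and let every $r_e$ be the rotation by a small angle $\alpha>0$ with $\tan\alpha\le\frac14$.

The point $x^*\equiv I$ is stationary. The signed adjacency matrix has norm at most $6$ and annihilates constants, so $\beta(J)\le4\sin\alpha$. For $d=2$ we have $|A_J|\le\frac12\beta(J)D$. Thus $q\ge\frac12(\cos\alpha-4\sin\alpha)D\ge0$, and by Lemma 2.3,

$$(\mathrm{SDP})=(\mathrm P)=2|\mathcal E|(1-\cos\alpha).$$

Let $\mathcal T$ contain *all* triples. Using the graph distance, define the metric $\theta_{ab}=\min\{1,3\operatorname{dist}(a,b)/g\}$. If $\theta_{ab}<1$, let $U_{ab}$ be the product of the measurements along the unique shortest path. Closed walks with fewer than $g$ steps have zero defect. Hence on each triple there are rotations $y_a$ with $y_a^\top y_b=U_{ab}$ whenever $\theta_{ab}<1$.

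*Moments.* Put $X_{ab}=\cos(\pi\theta_{ab}/2)U_{ab}$, read as zero if $\theta_{ab}=1$. Three angles in $[0,\pi/2]$ that satisfy the triangle inequalities are the angles between three unit vectors. So $X$ is feasible, and

$$(\text{S-}\mathcal T)\le2|\mathcal E|\big(1-\cos\tfrac{3\pi}{2g}\big).$$

Exactness fails for $\alpha>3\pi/(2g)$. For constant $\alpha$, the ratio to (SDP) is $\Omega(\log^2n)$.

*Measures.* Label a triple so that $\theta_{ab}$ is the largest of its three distances. Choose the partitions $abc$, $ac|b$, $bc|a$, $a|b|c$ with respective probabilities

$$1-\theta_{ab},\qquad\theta_{ab}-\theta_{ac},\qquad\theta_{ab}-\theta_{bc},\qquad\theta_{ac}+\theta_{bc}-\theta_{ab}.$$

Multiply $y$ on each block by an independent Haar rotation. Each pair is separated with probability equal to its $\theta$-distance, so its law does not depend on the third vertex. This gives $(\text{R-}\mathcal T)\le6|\mathcal E|/g$. Even with moments of all degrees, exactness therefore fails for $\alpha\ge C/\sqrt{\log n}$, and the ratio can be $\Omega(\log n)$.

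## B Proof of Corollary 5.1

By Theorem 3.1(i) it suffices to show $(\mathrm P)\le C\log n\cdot(\mathrm{SDP})$. Identify $\mathcal{SO}(2)$ with the unit circle in $\mathbb C$. The map $\varphi(A)=A_{11}+A_{22}+\mathrm i(A_{21}-A_{12})$ satisfies $\varphi(Ar)=\varphi(A)r$ for rotations $r$.

Let $\Psi$ be optimal for (SDP), and let $G$ have two rows and independent $\mathcal N(0,\frac12)$ entries. Then $\xi_u=\varphi(G\Psi_u)$ is a standard Gaussian vector in $\mathbb R^2$, and $\mathbb E|\xi_v-\xi_ur_e|^2=\delta_e^2$. Gaussian regression on $\xi_u$ gives

$$\mathbb E\big[|\xi_v-\xi_ur_e|^2\ \big|\ \xi_u\big]\le(1+|\xi_u|^2)\,\delta_e^2 .$$

Put $x_u=\xi_u/|\xi_u|$, so that $|x_v-x_ur_e|\le2|\xi_v-\xi_ur_e|/|\xi_u|$. The event $\mathcal A$ that $|\xi_u|^2\ge1/n$ for all $u$ has probability at least $\frac12$. Since $\mathbb E[|\xi_u|^{-2};|\xi_u|^2\ge1/n]\le C\log n$, we obtain

$$\tfrac12(\mathrm P)\le\mathbb E[F(x);\mathcal A]\le C\log n\cdot(\mathrm{SDP}).\qquad∎$$

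## C Proof of Corollary 5.2

We use two published results.

- *Pisier's inequality* [26, Theorem 2.2]. Let $\xi,\xi'$ be independent standard Gaussian vectors, $y$ a Lipschitz $C^1$ map with $\mathbb Ey(\xi)=0$, and $\Phi$ convex. Then $\mathbb E\Phi(y(\xi))\le\mathbb E\Phi(\frac\pi2y'(\xi)\xi')$.
- *Gaussian series* [24, Theorem 1.5]. Let $A_k$ be skew-symmetric $n\times n$ matrices with $\|\sum_kA_k^\top A_k\|\le v$, and let $g_k$ be independent standard Gaussians. Then $\mathbb P(\|\sum_kg_kA_k\|\ge t)\le2ne^{-t^2/(2v)}$.

For $d=2$ we identify skew-symmetric matrices with scalars.

**A convex surrogate.** Let $V$ be the even $C^2$ function with $V(t)=1-\cos t$ for $|t|\le\pi/3$ and $V''=\frac12$ elsewhere. Put $t_e=a_e+\theta_u-\theta_v$, where $\theta$ minimizes $\sum_ew_eV(t_e)$ subject to $\theta_o=0$. Then $J_e=w_eV'(t_e)$ is a circulation.

Let $\xi_e=\sqrt{w_e}\,a_e/\sigma$ and $y_e=J_e/\sqrt{w_e}$. The map $\xi\mapsto y$ is odd and $C^1$. It takes values in the fixed subspace $\mathcal Z$ of vectors $y$ for which $\sqrt w\,y$ is a circulation. Differentiating the optimality condition gives

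$$y'(\xi)=\sigma\,\Gamma^{1/2}\Pi\,\Gamma^{1/2}.$$

Here $\Gamma=\operatorname{diag}V''(t_e)\preceq I$, and $\Pi$ is the orthogonal projection whose kernel consists of the vectors $\big(\sqrt{w_e\Gamma_e}(f_u-f_v)\big)_e$. Thus, given $\xi$, the vector $y'(\xi)\xi'$ is Gaussian in $\mathcal Z$ with covariance at most $\sigma^2I$. By Pisier's and Jensen's inequalities,

$$\mathbb E\,\Phi(y)\le\mathbb E\,\Phi(\tfrac\pi2\sigma g)\tag{C.1}$$

for convex $\Phi$, where $g$ is a standard Gaussian vector in $\mathcal Z$.

**The Gaussian circulation.** Write $N(y)=\|\sqrt w\,y\|_*$. Let $J^k$ be the circulations corresponding to an orthonormal basis of $\mathcal Z$. Let $(\phi^l)$ be a $D$-orthonormal basis of the functions vanishing at $o$. Then $\sum_l(\phi^l_u)^2$ is the effective resistance between $u$ and $o$.

Every circulation satisfies $B_J(\phi,f)=\sum_{e}J_e(\phi_u+\phi_v)(f_v-f_u)$. Bessel's inequality therefore gives

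$$\sum_{k,l}B_{J^k}(\phi^l,f)^2\le\sum_ew_e(f_v-f_u)^2\sum_l(\phi_u^l+\phi^l_v)^2\le4\mathcal R\,D(f).$$

So the Gaussian series bound applies to $A_k=(L^+)^{1/2}J^k(L^+)^{1/2}$ with $v=1+4\mathcal R$. Each $g_e/\sqrt{w_e}$ has variance at most $1$. With $M=2n+2|\mathcal E|$, it follows that $\mathbb P(N(g)\ge t)\le Me^{-t^2/(2v)}$, and hence $\mathbb E\,e^{N(g)^2/(4v)}\le1+M$.

Apply (C.1) to $\Phi=\exp(N^2/(\pi^2\sigma^2v))$ and use Markov's inequality. With probability at least $1-n^{-2}$,

$$\|J\|_*^2\le C\sigma^2(1+\mathcal R)\Lambda\le Cc'\Lambda^{-4}.$$

**Return to the original problem.** On this event $|V'(t_e)|\le\|J\|_*$. For small $c'$ this forces $|t_e|\le\pi/3$, so $J_e=w_e\sin t_e$. Let $x_u^*$ be $x_u^\circ$ rotated by $\theta_u$. Its residual $R_e$ is the rotation by $t_e$, so $x^*$ is stationary for (P) with circulation $J$. Moreover $\|R_e-I\|\le2|\sin t_e|\le2\|J\|_*$. Thus (3.1) holds for small $c'$, and Theorem 3.1(ii) applies. ∎
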